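# Migration on Undirected Networks: Throughput Within √k·polylog n, and No Smaller Exponent Under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In traffic engineering with migration, an operator attaches each user to one of at most $k$ permitted routers and then routes as much traffic as possible. Earlier work treats the choice of routers as a constraint satisfaction problem, which suggests that the best approximation ratio is about $1/k$. We show that a square root appears on undirected networks. Under the Small-Set Expansion Hypothesis, a ratio of $\mathrm{polylog}(k)/\sqrt k$ is NP-hard for every large fixed $k$, even on a path of $2k$ routers. A ratio of $O(\sqrt{\log k/k})$ is hard under the same hypothesis with $2k^2$ routers, on a path or a tree of depth two. We also give randomized algorithms with ratio $\Omega(1/\sqrt k)$ on trees of bounded depth and $1/(\sqrt k\,\mathrm{polylog}\,n)$ on every undirected network with $n$ routers. The bounds match up to powers of $\log k$ on bounded-depth trees, and on undirected networks with $\mathrm{poly}(k)$ routers.

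## 1. INTRODUCTION

Router grafting and virtual-machine migration let an operator decide where traffic enters a network. The paper *To Change Traffic Engineering, Change the Traffic Matrix* [1] turns this freedom into an optimization problem. Each user has at most $k$ potential links and must use one of them. One of the paper's objectives is the total throughput, for which it proves an approximation ratio of $1/k^2$. It then proposes to reach $1/k$ through algorithms for MAX-2-AND.

That approach discards the topology after computing one fractional flow. Yet the motivating networks have structure. Their links carry traffic in both directions, a backbone has far fewer routers than users, and a data center is commonly modeled as a shallow tree. We ask two questions:

- How far can the approximation ratio be improved on such networks?
- Does the problem stay hard when the topology is so simple that there are no routing decisions to make?

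Our lower bounds assume the Small-Set Expansion Hypothesis (SSEH) [14] and hold for every sufficiently large fixed $k$. Our algorithms are randomized and need no hypothesis. Table 1 lists the results. The number of routers is $n$, and the number of users is unrestricted.

| Undirected networks | Achievable in expectation | NP-hard under SSEH |
|---|---|---|
| Trees of any fixed depth $\ge2$ | $\Omega(1/\sqrt k)$ | $O(\sqrt{\log k/k})$ |
| Any topology, $n\ge 2k$ | $1/(\sqrt k\,\mathrm{polylog}\,n)$ | $\mathrm{polylog}(k)/\sqrt k$ |
| Any topology, no limit on $k$ | $1/(\sqrt n\,\mathrm{polylog}\,n)$ | $\mathrm{polylog}(n)/\sqrt n$ |

Table 1: Approximation ratios for throughput with migration.

The second row determines the exponent of $k$ whenever $\log n=k^{o(1)}$. In these settings the ratio can be improved well beyond $1/k$, but under SSEH the improvement stops at exponent $1/2$. The results are asymptotic, and our constants give nothing new for $k=2$ or $3$.

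**Organization.** Section 2 recalls the model and examines the existing guarantees. Section 3 proves the lower bounds, and Section 4 gives the algorithms. Section 5 discusses related work, and Section 6 concludes.

## 2. TE WITH MIGRATION TODAY

### 2.1 The Model

We use the sum-of-throughputs model of [1] on an undirected network with $n$ routers. Traffic in the two directions of a link $e$ shares its capacity $c_e$. (Giving each direction its own capacity $c_e$ changes the throughput by a factor of at most 2.)

Each user $u\in U$ has a set $L_u$ of at most $k$ permitted routers. Each unordered pair of distinct users has a demand $d_{uv}$, summed over the two directions.

A *placement* chooses $\sigma(u)\in L_u$ for every $u$. Its *throughput* is the largest value of a multicommodity flow that respects the capacities, where the pair $u,v$ sends at most $d_{uv}$ between $\sigma(u)$ and $\sigma(v)$. Two users at the same router communicate without using a link. OPT is the largest throughput of a placement.

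### 2.2 Worst-Case Performance of the Link-2-Link Approach

The algorithms of [1] first compute a maximum flow in which users may use all their potential links. They record the flow between each pair of potential links in a *link-2-link graph*, and then seek a placement of large weight in that graph.

The $1/k^2$ guarantee compares the output with the whole fractional flow, and is sound. The MAX-2-AND guarantees compare it only with the heaviest placement in the link-2-link graph, whose weight can be far below OPT.

To see this, let $j=k-1$. Take $j$ disjoint stars, each with $j$ leaves and unit capacities, and one further router $z$. User $v$ may attach to $z$ or to the center of any star. For $1\le i\le j$, user $u_i$ may attach to $z$ or to any leaf of star $i$, and $d_{vu_i}=j$.

Placing everyone at $z$ gives $\mathrm{OPT}=j^2$. However, the flow that saturates all the stars and ignores $z$ is also a maximum fractional flow. Every placement of positive weight in its link-2-link graph puts $v$ at a center, and so has throughput 1. Without a further rule for choosing the fractional flow, the approach therefore guarantees at most $1/(k-1)^2$, even on a forest of stars.

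## 3. LOWER BOUNDS

### 3.1 Overview

Our instances consist of disjoint links $s_\ell t_\ell$ with a common capacity $\kappa$. *Senders* may attach only to routers $s_\ell$, and *receivers* only to routers $t_\ell$. All demand is between senders and receivers. If a placement offers demand $D_\ell$ to link $\ell$, its throughput is

$$\sum_\ell\min(\kappa,D_\ell)\ \le\ \sqrt\kappa\sum_\ell\sqrt{D_\ell}. \tag{1}$$

We can join these links into a path, using connectors $t_\ell s_{\ell+1}$, or into a tree of depth two, using connectors $s_1s_\ell$. We give the connectors total capacity $\kappa$, so they add at most $\kappa$ to any throughput.

**Where the square root comes from.** Take $k$ links of capacity $1/k$, and $k$ senders and $k$ receivers who may use any link. Let the total demand be 1.

If the demand is spread evenly over a perfect matching, all of it can be carried. Suppose instead that it is spread evenly over all sender–receiver pairs. If link $\ell$ gets fractions $a_\ell$ of the senders and $b_\ell$ of the receivers, then $D_\ell=a_\ell b_\ell$. By (1) and Cauchy–Schwarz, the throughput is at most $1/\sqrt k$. We construct two kinds of traffic matrices that behave like these but are hard to tell apart.

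**The hypothesis.** Identify a weighted undirected graph $H$ on a vertex set $W$ with its random-walk operator, and let $\mu$ be its stationary measure. Inner products and norms are taken in $L_2(\mu)$. For a stationary step $(x,y)$ of the walk, put

$$\mathcal E(f)=\langle f,(I-H)f\rangle=\tfrac12\,\mathbb E\,(f(x)-f(y))^2,\qquad \partial(S)=\mathcal E(1_S).$$

The *expansion* of $S$ is $\partial(S)/\mu(S)$. SSEH states that for every $\eta>0$ there is a $\delta>0$ for which the following cases are NP-hard to distinguish: some set of measure $\delta$ has expansion at most $\eta$, or every set of measure $\delta$ has expansion at least $1-\eta$.

### 3.2 Hardness with $2k$ Routers

**THEOREM 3.1.** *Assume SSEH. There is a constant $C$ such that, for every sufficiently large fixed $k$, achieving approximation ratio $(\ln k)^C/\sqrt k$ is NP-hard. This holds on networks of $2k$ routers that form a path, or a tree of depth two.*

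Let $X,Y$ be standard Gaussians with correlation $1-\varepsilon/2$. Define $J_\varepsilon(m)=\Pr[X\ge\tau>Y]$, where $\Pr[X\ge\tau]=m$.

Raghavendra, Steurer and Tulsiani [15, Theorem 3.5] prove that under SSEH, for all $k$ and all $\varepsilon,\gamma>0$, it is NP-hard to distinguish the following cases for a graph $H$.

- **Yes:** There are disjoint sets $S_1,\dots,S_k$, each of measure $1/k$ and expansion at most $\varepsilon+o(\varepsilon)$.
- **No:** Every set $S$ satisfies $\partial(S)\ge J_\varepsilon(\mu(S))-\gamma$.

We first put this result in a more convenient form.

**LEMMA 3.2.** *There is an absolute constant $c_0>0$ such that, for every $k\ge2$, one can choose $\varepsilon$ and $\gamma$ with the following properties. In the Yes case each $S_i$ has expansion at most $2\varepsilon$. In the No case every $S$ with $0<\mu(S)\le1/2$ satisfies*

$$\partial(S)\ \ge\ c_0\sqrt\varepsilon\,\Big(\mu(S)\sqrt{\ln(1/\mu(S))}-k^{-2}\Big). \tag{2}$$

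PROOF. The Yes bound holds for small $\varepsilon$. For the No bound, let $m=\mu(S)$. If $m\le k^{-4}$, then $m\sqrt{\ln(1/m)}\le\sqrt m\le k^{-2}$, and (2) is trivial.

Otherwise the threshold $\tau$ is nonnegative and bounded in terms of $k$. Write $Y=\rho X+\sqrt{1-\rho^2}\,Z$, where $\rho=1-\varepsilon/2$ and $Z$ is an independent standard Gaussian. For $\varepsilon\le1$ we have $\sqrt{1-\rho^2}\ge\sqrt\varepsilon/2$. So $X\in[\tau,\tau+\sqrt\varepsilon]$ and $Z<-2$ together imply $Y<\tau$.

Let $\varphi$ be the Gaussian density. For $\varepsilon$ small in terms of $k$,

$$J_\varepsilon(m)\ge\Pr[Z<-2]\,\sqrt\varepsilon\,\varphi(\tau+\sqrt\varepsilon)\ge\tfrac12\Pr[Z<-2]\,\sqrt\varepsilon\,\varphi(\tau).$$

The standard Gaussian tail estimate gives $\varphi(\tau)=\Omega(m\sqrt{\ln(1/m)})$ uniformly for $m\le1/2$. This fixes $c_0$, and we take $\gamma=c_0\sqrt\varepsilon\,k^{-2}$. □

The graph $H$ is not yet a useful traffic matrix, because in both cases a set of measure $1/k$ may keep almost all its edges inside. We therefore run the continuous-time walk

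$$P_t=\exp(-t(I-H)),\qquad\text{and set}\qquad T=\frac{8\ln\ln k}{c_0^2\,\varepsilon}.$$

Time $T$ is long enough to disperse every set in the No case. It is also short enough that each $S_i$ keeps a $1/\mathrm{polylog}(k)$ fraction of its mass in the Yes case. The proof of the first claim follows the spectral-profile method [7].

**LEMMA 3.3.** *Let $k\ge3$. In the No case, every set $S$ satisfies $\|P_T1_S\|^2\le11m^2$, where $m=\max(\mu(S),1/k)$.*

PROOF. Let $f_t=P_t1_S$ and $Q(t)=\|f_t\|^2$. Then $0\le f_t\le1$, $\mathbb Ef_t\le m$, and $Q'(t)=-2\mathcal E(f_t)\le0$. Put $\lambda(t)=\ln\big(Q(t)/(4m^2)\big)$. Suppose that $Q(T)>11m^2$. Then $\lambda>1$ throughout $[0,T]$.

Fix $t\in[0,T]$, and let $\theta=Q/(4m)$ and $g=\max(f_t-\theta,0)$. Since $g^2\ge f_t^2-2\theta f_t$,

$$\|g\|^2\ge Q/2\ge2k^{-2}.$$

By Markov's inequality, the support of $g$ has measure at most $m/\theta=\exp(-\lambda)<1/2$. Applying (2) to the level sets of $g^2$ gives

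$$\int_0^1\partial(\{g^2>r\})\,dr\ \ge\ c_0\sqrt\varepsilon\,\big(\sqrt\lambda\,\|g\|^2-k^{-2}\big)\ \ge\ \tfrac12c_0\sqrt{\varepsilon\lambda}\,\|g\|^2 .$$

The integral equals $\frac12\mathbb E|g(x)^2-g(y)^2|$, which is at most $\sqrt{2\mathcal E(g)}\,\|g\|$ by Cauchy–Schwarz. Truncation does not increase $\mathcal E$, so

$$\mathcal E(f_t)\ge\mathcal E(g)\ge c_0^2\varepsilon\lambda\|g\|^2/8\ge c_0^2\varepsilon\lambda Q/16 .$$

Hence $\lambda'=Q'/Q\le-c_0^2\varepsilon\lambda/8$ on $[0,T]$. Also $Q(0)\le m$, so $\lambda(0)\le\ln k$. It follows that $\lambda(T)\le(\ln k)\exp(-\ln\ln k)=1$, a contradiction. □

PROOF OF THEOREM 3.1. Let $\kappa$ be $k^{-1}(\ln k)^{-32/c_0^2}$, rounded down to a power of two. Take $k$ links $s_it_i$ of capacity $\kappa$.

For each $x\in W$, create a sender permitted at every $s_i$ and a receiver permitted at every $t_i$. The demand between sender $x$ and receiver $y$ is $\mu(x)P_{2T}(x,y)$. If link $i$ gets the senders in $A_i$ and the receivers in $B_i$, then $D_i=\langle1_{A_i},P_{2T}1_{B_i}\rangle$.

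In the Yes case, take $A_i=B_i=S_i$. Expand $1_{S_i}$ in an orthonormal eigenbasis of $I-H$ and apply Jensen's inequality. This gives

$$D_i\ \ge\ \mu(S_i)\exp\!\big(-2T\,\partial(S_i)/\mu(S_i)\big)\ \ge\ k^{-1}\exp(-4T\varepsilon)\ \ge\ \kappa .$$

The throughput is therefore $k\kappa$.

In the No case, consider any placement. The operator $P_{2T}=P_T^2$ has nonnegative entries, and $P_T$ is self-adjoint. By Lemma 3.3,

$$D_i\le\|P_T1_{A_i\cup B_i}\|^2\le11\big(\mu(A_i)+\mu(B_i)+1/k\big)^2 .$$

The sets $A_i$ partition $W$, and so do the sets $B_i$. By (1), the throughput is at most $3\sqrt{11\kappa}\le10\sqrt\kappa$.

Since $T$ is a constant, we can compute rational demands with total error at most $\kappa$ in polynomial time, by truncating the exponential series. After also adding the connectors, we have $\mathrm{OPT}\ge(k-1)\kappa$ in the Yes case and $\mathrm{OPT}\le12\sqrt\kappa$ in the No case. The ratio of the second bound to the first is $O\big((\ln k)^{16/c_0^2}/\sqrt k\big)$. □

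### 3.3 A Sharper Bound with $2k^2$ Routers

More routers let us reduce the polylogarithmic factor to $\sqrt{\log k}$.

**THEOREM 3.4.** *Assume SSEH. There is a constant $C$ such that, for every sufficiently large fixed $k$, achieving approximation ratio $C\sqrt{\ln k/k}$ is NP-hard. This holds on networks of $2k^2$ routers that form a path, or a tree of depth two.*

PROOF. For a graph on $W$, let $\omega(w,w')$ be the probability that a random edge, randomly oriented, is $(w,w')$. Extend $\omega$ bilinearly to sets and functions.

Ghoshal and Lee [6, Theorem 1.3, with arity 2 and bias $1/k$] prove that under SSEH the following cases are NP-hard to distinguish, for absolute constants $c_1,c_2>0$.

- **Yes:** Some set $S$ of $|W|/k$ vertices has $\omega(S,S)\ge c_1/(k\ln k)$.
- **No:** Every set $S$ of at most $|W|/k$ vertices has $\omega(S,S)\le c_2/k^2$.

We may assume $|W|\ge2k$. Let $\kappa$ be $c_1/(9k\ln k)$, rounded down to a power of two. Build the following instance, which has polynomial size for fixed $k$.

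- For all $i,j\in[k]$, there is a link $s_{ij}t_{ij}$ of capacity $\kappa$.
- For $i\in[k]$ and $x\in W^k$, sender $(i,x)$ is permitted at $s_{i1},\dots,s_{ik}$.
- For $j\in[k]$ and $y\in W^k$, receiver $(j,y)$ is permitted at $t_{1j},\dots,t_{kj}$.
- The demand between $(i,x)$ and $(j,y)$ is $\omega(x_j,y_i)/|W|^{2k-2}$.

Fix a placement. Among senders $(i,x)$ with $x_j=w$, let $p_{ij}(w)$ be the fraction placed at $s_{ij}$. Among receivers $(j,y)$ with $y_i=w$, let $q_{ij}(w)$ be the fraction placed at $t_{ij}$. Then $D_{ij}=\omega(p_{ij},q_{ij})$.

In the Yes case, place $(i,x)$ at $s_{ij}$ whenever $x_j$ is the only coordinate of $x$ in $S$. Place $(j,y)$ at $t_{ij}$ whenever $y_i$ is the only coordinate of $y$ in $S$. Place the other users arbitrarily. On $S$, both $p_{ij}$ and $q_{ij}$ are at least $(1-1/k)^{k-1}\ge1/3$. So every $D_{ij}\ge\kappa$, and the throughput is $k^2\kappa$.

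In the No case, let $m_{ij}$ be the average of $p_{ij}+q_{ij}$ over $W$. Each user has one location, so $\sum_{i,j}m_{ij}=2k$.

Maximize $\omega(p,q)$ over functions $p,q:W\to[0,1]$ that each sum to at most $\lceil m_{ij}|W|\rceil$. By bilinearity, the maximum is attained at the indicators of two sets $A,B$. Split each of $A$ and $B$ into at most $4km_{ij}+1$ pieces of size at most $\lfloor|W|/(2k)\rfloor$. A piece of $A$ and a piece of $B$ together have at most $|W|/k$ vertices. Therefore

$$D_{ij}\le(4km_{ij}+1)^2\,c_2/k^2 .$$

By (1), and allowing for the connectors, the throughput is at most $9k\sqrt{c_2\kappa}+\kappa$. Dividing by $k^2\kappa$ gives $O(\sqrt{\ln k/k})$. □

## 4. APPROXIMATION ALGORITHMS

In the uniform example of Section 3.1, a good placement uses about $\sqrt k$ of the $k$ links. Our algorithm does the same with subtrees. It opens about a $1/\sqrt k$ fraction of them and concentrates the users there.

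### 4.1 Pods, Routes and Resources

Let the network be a rooted forest of depth $h\ge1$ with positive capacities. Fix a level $i\in\{0,\dots,h\}$. A *pod* is the subtree rooted at a router of depth $i$. For a router $a$ in a pod, let $\beta_a$ be the smallest capacity between $a$ and the pod's root, with $\beta_a=\infty$ at the root itself.

A *route* $\pi$ consists of two users $u,v$ with $d_{uv}>0$ and routers $\pi(u)\in L_u$, $\pi(v)\in L_v$ in the same pod. It goes from $\pi(u)$ up to the pod's root and down to $\pi(v)$. We write $u\in\pi$ when $u$ is one of its users.

Each pod has its own *resources*, of three kinds. One unit of flow on a route $\pi$ consumes an amount $A_r(\pi)$ of resource $r$ of its pod, as follows.

- **A link $e$:** the number of times $\pi$ crosses $e$, divided by $c_e$.
- **A user $u$:** $1/\beta_{\pi(u)}$ if $u\in\pi$, and 0 otherwise.
- **A pair $u,v$:** $1/d_{uv}$ if $u,v\in\pi$, and 0 otherwise.

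A route consumes nothing in other pods, so it uses at most $2h+3$ resources.

The linear program $\mathrm{LP}_i$ has a variable $f_\pi\ge0$ for each route, and a variable $X_{uP}\ge0$ for each pod $P$ that meets $L_u$. It maximizes $\sum_\pi f_\pi$ subject to

$$\sum_PX_{uP}\le1\quad\text{for every user }u, \tag{3}$$

$$\sum_\pi A_r(\pi)f_\pi\le1\quad\text{for every resource }r, \tag{4}$$

$$\sum_{\pi\ni u}A_r(\pi)f_\pi\le X_{uP}\quad\text{for every variable }X_{uP}\text{ and every resource }r\text{ of }P. \tag{5}$$

**LEMMA 4.1.** *Some $\mathrm{LP}_i$ has value at least $\mathrm{OPT}/(h+1)$.*

PROOF. Classify the traffic of an optimal solution by the depth of the highest router on its path. Some level $i$ carries at least $\mathrm{OPT}/(h+1)$. Let $f$ be that traffic, and let $X_{uP}$ indicate whether $\sigma(u)$ lies in $P$. Then (3) holds.

Capacities and demands give (4) for links and pairs. All of $u$'s traffic in $f$ travels from $\sigma(u)$ to the pod's root, so it totals at most $\beta_{\sigma(u)}$. This gives (4) for users.

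If $X_{uP}=1$, then (5) follows from (4). Otherwise both sides of (5) are zero. □

### 4.2 An Algorithm for Shallow Trees

The algorithm has four steps.

- **Step I: Solve the linear programs.** Keep the level of largest value and its solution $(f,X)$. For each variable $X_{uP}$, set
$$z_{uP}=\min\{1,\ \max(\sqrt k\,X_{uP},\,1/\sqrt k)\}.$$

- **Step II: Open pods and collect bids.** Open each pod with probability $1/(8\sqrt k)$. Each user $u$ bids for each open pod $P$ that meets $L_u$ with probability $z_{uP}$. All these coins are independent. For a route $\pi$ of $u,v$ in $P$, set $\tilde f_\pi=f_\pi/(z_{uP}z_{vP})$ if both users bid for $P$, and $\tilde f_\pi=0$ otherwise.

- **Step III: Resolve conflicts.** Let $\ell_r=\sum_\pi A_r(\pi)\tilde f_\pi$. If either user of $\pi$ bids for a pod other than that of $\pi$, set $g_\pi=0$. Otherwise set
$$g_\pi=\tilde f_\pi\Big/\Big(1+\sum_{r:\,A_r(\pi)>0}\ell_r\Big).$$

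- **Step IV: Choose one router per user** by applying Lemma 4.3 below to $g$.

After Step III, each user has positive flow in at most one pod. The flow $g$ also satisfies (4), since it consumes at most $\ell_r/(1+\ell_r)$ of resource $r$.

**LEMMA 4.2.** *Every route satisfies $\mathbb E\,g_\pi\ge f_\pi/\big(16(8h+13)\sqrt k\big)$.*

PROOF. Let $\pi$ be a route of $u,v$ in $P$, and drop the subscript $P$. We have

$$z_u\ge X_u,\qquad z_v\ge X_v,\qquad z_uz_v\ge\min(X_u,X_v). \tag{6}$$

The first two inequalities are immediate. The third follows from the second if $z_u=1$. Otherwise it follows from $z_u\ge\sqrt kX_u$ and $z_v\ge1/\sqrt k$.

Let $B$ be the event that $u$ and $v$ both bid for $P$, so $\Pr[B]=z_uz_v/(8\sqrt k)$. For a route $\pi'$ in $P$, the expectation $\mathbb E[\tilde f_{\pi'}\mid B]$ is

$$f_{\pi'},\qquad f_{\pi'}/z_u,\qquad f_{\pi'}/z_v,\qquad\text{or}\qquad f_{\pi'}/(z_uz_v),$$

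according as $\pi'$ contains neither of $u,v$, only $u$, only $v$, or both.

Fix a resource $r$ of $P$. Routes of the first kind contribute at most 1 to $\mathbb E[\ell_r\mid B]$, by (4). Each of the other three kinds contributes at most 1, by (5) and (6). Thus $\mathbb E[\ell_r\mid B]\le4$. The denominator in Step III therefore has conditional expectation at most $1+4(2h+3)=8h+13$.

At most $k$ pods meet $L_u$, so (3) gives $\sum_{P'}z_{uP'}\le2\sqrt k$. Hence each user makes at most $1/4$ bids in expectation. With probability at least $1/2$, neither $u$ nor $v$ bids outside $P$. This event is independent of all the coins of $P$. Jensen's inequality now gives

$$\mathbb E\,g_\pi\ \ge\ \frac{z_uz_v}{8\sqrt k}\cdot\frac12\cdot\frac{f_\pi}{z_uz_v}\cdot\frac1{8h+13}.\qquad\square$$

The flow $g$ may still split a user among several routers of its pod. Since all routes pass through the pod's root, we can repair this with single-sink unsplittable-flow rounding, in the style of [11].

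**LEMMA 4.3.** *Suppose $g$ satisfies (4) and each user has positive flow in at most one pod. Then a placement with throughput at least $\frac1{12}\sum_\pi g_\pi$ can be found in polynomial time.*

PROOF. Let $R_{ua}$ be the total flow on routes with $\pi(u)=a$, and let $R_u=\sum_aR_{ua}$. Place users with $R_u=0$ arbitrarily, and ignore them below. For each user $u$ and each link $e$ in a pod, (4) gives

$$\sum_aR_{ua}/\beta_a\le1,\qquad\sum_u\ \sum_{a\text{ below }e}R_{ua}\le c_e. \tag{7}$$

Call $a$ *good* for $u$ if $R_{ua}>0$ and $\beta_a\ge R_u/2$. By the first inequality, the other routers carry at most $R_u/2$ of $u$'s flow. Normalize the values $R_{ua}$ on good routers to a probability distribution $y_{ua}$. Then $R_uy_{ua}\le2R_{ua}$.

For each integer $j$, let class $j$ contain the users with $2^j\le R_u<2^{j+1}$. Put

$$n_j(e)=\sum_{u\text{ in class }j}\ \sum_{a\text{ below }e}y_{ua}.$$

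The values $y$ define a flow that sends one unit from each user of class $j$, through its good routers, up to a common sink behind the pod roots. This flow respects the integer capacities $\lceil n_j(e)\rceil$. By flow integrality, we can assign each user of the class to one good router so that at most $\lceil n_j(e)\rceil$ of them lie below each link $e$. Do this for every nonempty class, and call the placement $\sigma$.

If $n_j(e)>0$, some user of class $j$ has a good router below $e$, and so $2^j\le2c_e$. Using (7),

$$\sum_{u:\ \sigma(u)\text{ below }e}R_u\ \le\ \sum_j2^{j+1}n_j(e)+\sum_{j:\ 2^j\le2c_e}2^{j+1}\ \le\ 4c_e+8c_e .$$

For each pair $u,v$, send $\frac1{12}\sum_{\pi\ni u,v}g_\pi$ from $\sigma(u)$ to $\sigma(v)$ through their pod's root. The last display shows that capacities are respected. The pair resources show that demands are respected. □

**THEOREM 4.4.** *On undirected forests of depth $h\ge1$, the algorithm runs in polynomial time and its expected throughput is at least*

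$$\frac{\mathrm{OPT}}{192(h+1)(8h+13)\sqrt k}.$$

PROOF. Each level has at most $|U|^2k^2$ routes, so the linear programs have polynomial size. Combine Lemmas 4.1, 4.2 and 4.3. □

No rounding of these programs can avoid the factor $\sqrt k$, whether or not SSEH holds. In the uniform example of Section 3.1, setting every $X_{uP}=1/k$ and every $f_\pi=k^{-3}$ gives a solution of $\mathrm{LP}_0$ of value 1, while $\mathrm{OPT}\le1/\sqrt k$.

### 4.3 General Undirected Networks

We use Räcke's hierarchical decomposition [13], in the form due to Harrelson, Hildrum and Rao [8]. Its input is a connected undirected network with $n$ nodes and integer capacities. In time polynomial in $n$ and the largest capacity, it produces a capacitated tree of depth $O(\log n)$ whose leaves are those nodes. The tree has two properties:

- Every demand matrix routable in the network is routable in the tree.
- Every demand matrix between leaves that is routable in the tree is routable in the network after division by $\alpha=O(\log^2n\log\log n)$.

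**THEOREM 4.5.** *On undirected networks with $n$ routers, a randomized polynomial-time algorithm achieves expected throughput $\Omega\big(\mathrm{OPT}/(\sqrt k\,\log^4n\,\log\log n)\big)$.*

PROOF. We first make the capacities polynomially bounded. Merge parallel links. Let $M$ be the largest throughput that a single pair of users can obtain on its own, which maximum-flow computations determine. Then $M\le\mathrm{OPT}\le|U|^2M$, and we may assume $M>0$.

Truncating capacities at $|U|^2M$ does not change OPT. Rounding them down to multiples of $M/n^2$ removes at most $M/2$ capacity in total, and so loses at most $\mathrm{OPT}/2$. Delete links of capacity zero and rescale. The capacities are now integers of size at most $n^2|U|^2$.

Replace each connected component by its tree. By the first property, the optimum does not decrease. Apply Theorem 4.4 with $h=O(\log n)$, and use the resulting placement in the original network. By the second property, it keeps at least a $1/\alpha$ fraction of its throughput. □

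The first row of Table 1 follows from Theorems 3.4 and 4.4, and the second from Theorems 3.1 and 4.5. For the third row, use $k\le n$ in Theorem 4.5 and take $k=\lfloor n/2\rfloor$ in Theorem 3.1. Unused routers pad the hard instances to any larger $n$.

## 5. RELATED WORK

### 5.1 Migration and Constraint Satisfaction

The model is from [1]; see also the article on rehoming edge links by Keller, Schapira and Rexford [9]. Two inapproximability results are stated in [1]. One excludes a constant ratio when $k$ is unbounded. The other excludes ratio 0.87435 for $k=2$ under the Unique Games Conjecture. Neither gives a rate in $k$ or restricts the topology.

Two-variable constraint satisfaction over $k$ labels is Unique-Games-hard at ratio $O(\log k/k)$ [10]. Encoding each constraint by an arc transfers this to directed networks whose size grows with the number of users. Theorems 4.4 and 4.5 show that this barrier does not apply to shallow trees, or to undirected networks with $\mathrm{poly}(k)$ routers. Bansal, Lee, Nagarajan and Zafer [3] study workload placement for the different objective of minimizing congestion.

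### 5.2 Dense Subgraphs, Expansion and Rounding

The instances of Section 3 are weighted, bipartite relatives of $(r,h)$-Graph Partitioning, which asks for $r$ disjoint subgraphs with at most $h$ edges each. Chuzhoy, Dalirrooyfard, Grinberg and Tan [4] show that this problem is roughly equivalent to Densest $k$-Subgraph for large approximation factors and quasi-polynomial running times. Our bounds concern the dependence on a fixed number of choices.

Our reductions start from the theorems of [15] and [6]. Selecting the unique coordinate that lies in a planted set is an idea of Raghavendra and Steurer [14]. Random walks have been used before to amplify small-set expansion gaps, for example by Kwok and Lau [12].

Steps II and III follow the sample-and-alter method for sparse packing programs [2]. Raising small probabilities to a uniform floor appears in the $1/k$ algorithm of Serna, Trevisan and Xhafa [16] (see also [5]). Opening only a $1/\sqrt k$ fraction of the pods, together with constraint (5), is what yields the square root.

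## 6. CONCLUSIONS AND FUTURE WORK

Under SSEH, the best approximation ratio for throughput with migration is $k^{-1/2}$, up to powers of $\log k$, on trees of any fixed depth at least two. The same holds on undirected networks with between $2k$ and $\mathrm{poly}(k)$ routers. The hard instances involve no routing decisions. Their difficulty lies in finding groups of users who exchange enough traffic to fill a link.

We leave three questions. Can SSEH be replaced by $\mathrm P\ne\mathrm{NP}$ at exponent $1/2$? Can the remaining factor of $\sqrt{\log k}$ on shallow trees be closed? And is there a ratio of $k^{-1/2-o(1)}$, independent of $n$, on all trees or on planar networks?
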